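# Stability, Validation and the Cost of Tuning along a Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy can be lost by having to tune a learning algorithm, when the distribution is fixed and the sample grows. Consider polynomially many candidate algorithms, with bounded cost and uniform stability $\beta_m$. A regular sequence of losses $\epsilon_m\gg\sqrt{\ln m/m}$ can be forced on every tuning procedure, at all large sample sizes, if and only if $\sum_m\epsilon_m^3/\ln m<\infty$ and $\epsilon_m=O(\beta_m\ln m)$. The first condition comes from validation and the second from stability bounds, and no other method imposes a third. For least squares regression, we show that combining just two algorithms costs $m^{-1/2+o(1)}$ on average over sample sizes, whereas combining two fixed functions costs $1/m$.

## 1 Introduction

The parameters of a learning algorithm are usually chosen on a validation set, which takes examples away from training. Bousquet and Elisseeff [7] bounded the generalization error of stable algorithms and proposed to minimize this bound instead. After the improvements of [15, 9], the bound is now known in its optimal form [19, 12]. We address the question behind their proposal: what does tuning cost when it is done in the best possible way?

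For data-independent candidates the answer is classical [21]. Positive results without sample splitting exist for affine [2] and Lipschitz [3] estimators. For general algorithms, there are comparisons of cross-validation with the hold-out [6, 18], and impossibility results for estimating or testing the risk [16, 17].

These negative results choose a hard instance for a given sample size, so they do not say what happens along a learning curve. Holding out examples is expensive only where the curve falls quickly, and a bounded curve cannot keep doing so. Hard sample sizes could therefore be rare. Moreover, once a hard instance has been learned, it ceases to be hard.

Here one distribution must serve for many sample sizes, as in the theory of individual rates [1, 8]. For bounded costs we obtain an exact summability test. It shows that stability improves on validation precisely when $\beta_m$ is below $m^{-1/3}$, up to logarithms. For least squares we obtain the exponent $1/2$. The exponents $1/3$ and $1/2$ also govern optimization in drifting environments [5], but our data are i.i.d., and every past example can be reused to assess a new predictor. The main work is to show that such reuse does not help.

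Section 2 fixes the notations. Section 3 states and proves the summability test. Section 4 treats least squares and discusses both results, and Section 5 lists open questions.

## 2 Notations and Definitions

A learning problem consists of an example space $\mathcal Z$, the set $\mathcal F$ of all available predictors, and a cost $c:\mathcal F\times\mathcal Z\to[0,1]$. The examples $z_1,z_2,\dots$ are i.i.d. from $D$, and $S_m=(z_1,\dots,z_m)$. We write
$$R(f)=\mathbf E_{z\sim D}[c(f,z)],\qquad R_m(f)=\frac1m\sum_{i=1}^m c(f,z_i).$$
All maps are assumed measurable.

A *family* consists, for each $m$, of algorithms $A_{m,j}:\mathcal Z^m\to\mathcal F$ with $1\le j\le N_m$. Typically $j$ ranges over a grid of parameters. We put $f_{m,j}=A_{m,j}(S_m)$.

**Definition 1 (Stable family, after [7])** *A family is $\beta$-stable if replacing one example of $S$ changes $c(A_{m,j}(S),z)$ by at most $\beta_m$, for all $m$, $j$, $S\in\mathcal Z^m$ and $z$.*

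Taking $\beta_m=1$ allows arbitrary algorithms.

A *procedure* is any sequence of possibly randomized maps $S_m\mapsto g_m\in\mathcal F$. It knows the family but not $D$, has unlimited computing power, and need not return one of the candidates. Its *regret* is
$$\Delta_m=\mathbf E[R(g_m)]-\min_j\mathbf E[R(f_{m,j})].$$

A positive sequence $\epsilon_m$ is *regular* if $\epsilon_m$ is eventually nonincreasing, $m\epsilon_m$ is eventually nondecreasing, and $m\epsilon_m^2/\ln m\to\infty$. The last condition places $\epsilon_m$ above the usual error of choosing among polynomially many fixed predictors.

Given $\beta$, we say that $\epsilon$ *can be forced* if there is a $\beta$-stable family of polynomial size for which every procedure has $\liminf_m\Delta_m/\epsilon_m>0$ under some $D$.

## 3 Main result

**Theorem 2** *Let $0<\beta_m\le1$.*

*(i) For every $\beta$-stable family with $N_m\le m^a$, there is a procedure such that, for every $D$,*
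$$\sum_{m\ge2}\frac{(\Delta_m)_+^3}{\ln m}\le C_a\qquad\text{and}\qquad \Delta_m\le C_a\Big(\beta_m\ln m+\sqrt{\frac{\ln m}{m}}\Big)\quad(m\ge2),\tag{1}$$
*where $C_a$ depends only on $a$.*

*(ii) Let $\epsilon$ be regular and satisfy*
$$\sum_{m\ge2}\frac{\epsilon_m^3}{\ln m}<\infty\qquad\text{and}\qquad\epsilon_m=O(\beta_m\ln m).\tag{2}$$
*Then there are a problem, a $\beta$-stable family with $N_m\le m^2$, a prior $\Pi$ over distributions and a constant $c_0>0$ with the following property. For every procedure and $\Pi$-almost every $D$, we have $\Delta_m\ge c_0\epsilon_m$ for all large $m$.*

*Consequently, a regular sequence can be forced if and only if (2) holds.*

For instance, with $\beta_m=1$, the sequence $m^{-1/3}(\ln\ln m)^{-\gamma}$ can be forced exactly when $\gamma>1/3$.

**Proof of (i)** We need the optimal stability bound.

**Theorem 3** *(Nguyen-Cung and Nguyen [19]). If $f$ is the output on $S_m$ of a $\beta_m$-stable algorithm with cost in $[0,1]$, then for all $p\ge2$,*
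$$\|R(f)-R_m(f)\|_{L_p}\le33p\beta_m+\sqrt{2p/m}.$$

Let $L_m=(a+4)\ln m$. At time $m$, give each $f_{n,j}$ with $n\le m$ an estimate and a width:

- If $n<m$, use its average cost on $z_{n+1},\dots,z_m$, with width $\sqrt{L_m/(m-n)}$.
- If $n=m$, use its training error, with width $\tau_m=e(33L_m\beta_m+\sqrt{2L_m/m})$.

Let $g_m$ minimize estimate plus width. The first kind of score is that of [10], and the second is the proposal of [7].

By Hoeffding's inequality, or by Theorem 3 and Markov's inequality, each estimate misses the risk by more than its width with probability at most $e^{-L_m}$. Put $\rho_m=\min_{n\le m,\,j}R(f_{n,j})$. On an event $G_m$ of probability at least $1-m^{-3}$, we thus have
$$R(g_m)\le\rho_{m-k}+2\sqrt{L_m/k}\quad(1\le k<m),\qquad R(g_m)\le\min_jR(f_{m,j})+2\tau_m.\tag{3}$$
This gives the second inequality of (1). The first follows from a covering argument.

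**Lemma 1** *Let $\rho_m$ be nonincreasing in $[0,1]$, and let $\gamma_m\in[0,1]$ satisfy $\gamma_m\le\rho_{m-k}-\rho_m+2\sqrt{L_m/k}$ for all $1\le k<m$. Then $\sum_{m\ge2}\gamma_m^3/L_m$ is bounded by a constant depending only on $a$.*

**Proof:** When $\gamma_m>0$, let $k_m=\lceil16L_m/\gamma_m^2\rceil\le17L_m/\gamma_m^2$. The indices with $k_m>m/2$ satisfy $\gamma_m^2\le34L_m/m$, so they contribute a bounded amount. For the other indices, $\rho$ drops by at least $\gamma_m/2$ across the interval $(m-k_m,m]$.

Take any finite set of these other indices. Select an index $n$ with largest $\gamma_n$, remove every $m$ whose interval meets that of $n$, and repeat. The selected intervals are disjoint, so the selected $\gamma_n$ sum to at most 2.

If $n$ removes $m$, then $n/2<m<2n$, so $L_n/2\le L_m\le2L_n$. Also $|m-n|<\max(k_m,k_n)\le34L_n/\gamma_m^2$. The indices removed by $n$ therefore contribute at most
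$$\frac2{L_n}\Big(\gamma_n^3+2\int_0^\infty\min\big(\gamma_n,\sqrt{34L_n/t}\big)^3dt\Big)\le410\,\gamma_n.\qquad\diamond$$

Apply the lemma pathwise to $\gamma_m=(R(g_m)-\rho_m)\mathbf 1_{G_m}$. Since $\Delta_m\le\mathbf E[\gamma_m]+m^{-3}$, Jensen's inequality completes the proof of (i). ◇

**Proof of (ii)** The problem is built in stages. At each stage, one candidate finds a slightly better predictor which the data cannot yet certify. Secret sharing [20] prevents a procedure from jumping to later stages.

We first study one stage. It uses rare and weak features, as in sparse detection [13]. Consider independent bits, which are either *ordinary*, with mean $b$, or *good*, with mean $b-\eta$. A *group* consists of $K$ blocks of $H$ bits. It is *planted* if each block has exactly one good bit. The *count* of a bit is its number of ones in the sample.

**Lemma 2** *Let $b\in[1/4,1/3]$, $0<\eta\le1/100$, $l\ge1$, $n\eta^2\ge100\,l$ and $n\le n'\le n+l/\eta^2$. Put $d=\lceil l/\eta\rceil$. There are integers $K\ge1$ and $H\ge2$ such that every planted group has the following properties.*

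*(a) On $n$ examples, with probability at least $1/20$, some good bit has a count smaller than all others by at least $d$.*

*(b) Let $\Lambda$ be the likelihood ratio, on $n'$ examples, of a group planted at uniform positions against an ordinary group. Then $\mathbf E[(\ln\Lambda)_+]\le600\,l$.*

**Proof:** Let $\ell$ be the log-likelihood ratio of good against ordinary for one bit on $n$ examples. It is affine in the count, with slope $-\sigma$, where
$$\sigma=\int_{b-\eta}^b\frac{du}{u(1-u)}\in[4\eta,6\eta].$$
Put $w=\sigma d\in[4l,7l]$, and let $\pi(u)=\mathbf P[\ell\ge u]$ for a good bit. For an ordinary bit this probability is at most $e^{-u}\pi(u)$. Since $\ell$ takes finitely many values, some $t$ maximizes $e^{t/w}\pi(t)$. Hence
$$\pi(u)\le\pi(t)\,e^{(t-u)/w}\qquad\text{for all real }u.\tag{4}$$

For a good bit, $\ell$ has mean at least $2n\eta^2$ and variance at most $9n\eta^2$, so $\pi(n\eta^2)\ge1/2$. By (4), $t\ge n\eta^2-w\ln2$, and so $t-w\ge88$. Set
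$$K=\Big\lceil\frac1{10\pi(t)}\Big\rceil,\qquad H=\Big\lfloor\frac{e^{t-w}}{20}\Big\rfloor.$$
Then $0.1\le K\pi(t)\le1.1$ and $t-\ln H\le w+\ln40\le2w$.

For each good bit, consider the event that it has $\ell\ge t$ while all other bits have $\ell<t-w$. These $K$ events are disjoint, and each implies the event in (a). By (4), each has probability at least
$$\pi(t)\big(1-(K-1)e\pi(t)-KHe^{w-t}e\pi(t)\big)\ge\pi(t)/2.$$
This proves (a).

Now let $\ell'=\ell+\xi$ be the log-likelihood ratio of a good bit on $n'$ examples. By Jensen's inequality,
$$\mathbf E[e^{\xi/w}]\le\Big(1+\frac{\eta^2}{b(1-b)}\Big)^{(n'-n)/w}\le e^{3/2}.$$
As $\xi$ is independent of $\ell$, (4) gives $\mathbf P[\ell'\ge u]\le e^{3/2}\pi(t)e^{(t-u)/w}$.

The ratio $\Lambda$ is the product, over blocks, of the average likelihood ratio in the block. The likelihood ratio of an ordinary bit has mean 1. Applying Jensen's inequality to the ordinary bits, we get
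$$\begin{aligned}\mathbf E[\ln\Lambda]&\le K\,\mathbf E[\ln(1+e^{\ell'}/H)]\le K\int_{\mathbb R}\mathbf P[\ell'\ge u]\min(1,e^u/H)\,du\\&\le K\pi(t)\,e^{3/2}\,e^{(t-\ln H)/w}\Big(w+\frac w{w-1}\Big)\le520\,l.\end{aligned}$$
Finally $\mathbf E[(\ln\Lambda)_-]\le1$, because $x\ln(1/x)\le1$. ◇

*The stages.* Let $\kappa=10^{-8}$. After multiplying $\epsilon$ by a constant, we may assume that $8\epsilon_m\le\kappa\beta_m\ln m$ for large $m$. Starting from a large $n_1$, define
$$\eta_s=\epsilon_{n_s},\quad l_s=\kappa\ln n_s,\quad d_s=\Big\lceil\frac{l_s}{\eta_s}\Big\rceil,\quad n_{s+1}=n_s+\Big\lceil\frac{l_s}{2000\,\eta_s^2}\Big\rceil.$$
By regularity, if $n_1$ is large enough, then for all $s$,
$$n_{s+200}\le\min(2n_s,\ n_s+l_s/\eta_s^2),\qquad\eta_{s+200}\ge\eta_s/2,\qquad d_{s+1}\le n_{s+1}-n_s.$$
The sum of $\epsilon_m^3/\ln m$ over $[n_s,n_{s+1})$ lies between two constant multiples of $\eta_s$. By (2), we may therefore take $n_1$ so large that
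$$b_s=\frac14+\frac1{100}\sum_{v\ge s}\eta_v\le\frac13,$$
and that Lemma 2 applies at every stage, with $n=n_s$ and $n'=n_{s+200}$.

*The prior.* Stage $s$ has $n_s^2$ groups of the size given by Lemma 2. A uniformly chosen group $J_s$ is planted at uniform positions, and the others are ordinary. Stage $s$ also has a *key* $P_s$, a uniform polynomial of degree less than $n_s-d_s$ over a field with $q_s\ge n_s^4$ elements. These independent choices determine $D$. An example contains, independently for every $s$, all the bits of stage $s$ and a pair $(u_s,P_s(u_s))$ with $u_s$ uniform.

*The cost.* A pure predictor names a stage $s$, a polynomial $P$ of degree less than $n_s-d_s$, and a bit of stage $s$. Its cost is the average of that bit and $\mathbf 1\{P(u_s)\ne P_s(u_s)\}$. The set $\mathcal F$ consists of all finite mixtures of pure predictors.

*The algorithms.* We use a ramp on the leading feature, a device also found in [12]. Given finitely many options with their error counts, let $g$ be the difference between the two smallest counts. Put weight $\min(1,g/d_s)$ on the best option and the rest on a fixed default. Replacing one example moves this distribution by at most $2/d_s$ in total variation. Indeed, either the leader is unchanged and $g$ moves by at most 2, or both values of $g$ are at most 2.

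For $n_s\le m<n_{s+1}$, the algorithm $A_{m,j}$ applies this rule, on $n_s$ examples, to the polynomials of stage $s$ and to the bits of its group $j$. It returns the product mixture, averaged over all subsets of $n_s$ examples. Its stability is at most
$$2/d_s\le8\epsilon_m/(\kappa\ln m)\le\beta_m.$$
For $m<n_1$ we use one constant algorithm.

With probability at least $1-n_s^{-2}$, the $n_s$ values of $u_s$ are distinct. Every wrong polynomial then makes more than $d_s$ errors, and the key receives weight 1. Together with Lemma 2(a), this gives, for every $D$ in the construction,
$$2\,\mathbf E[R(f_{m,J_s})]\le b_s-\eta_s/20+n_s^{-2}.\tag{5}$$

*An arbitrary procedure.* By sampling from its mixture, we may assume that it returns a pure predictor. Let $n_s\le m<n_{s+1}$, and let $v$ be the stage it names. There are three cases.

1. *Old stages, $v\le s-200$.* Every bit has mean at least $b_v-\eta_v\ge b_{v+200}\ge b_{s+1}$.

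2. *Future stages, $v\ge s+2$.* A wrong polynomial gives $2R(g_m)\ge1-n_v/q_v\ge b_{s+1}$. Let $U_m(D)$ be the probability of naming a future stage with its correct key. Since $m<n_v-d_v$, the key $P_v$ is conditionally uniform on at least $q_v$ polynomials. Thus $\mathbf E_\Pi[U_m]\le\sum_{n>m}n^{-4}\le m^{-3}$. It follows that $\sum_m mU_m<\infty$, and hence $U_m=o(1/m)$, for almost every $D$.

3. *The remaining stages, at most 201 in number.* The chosen bit has mean at least $b_{s+1}$, unless it belongs to group $J_v$. In that case, which we call a *hit*, its mean is at least $b_{s+1}-2\eta_s$.

To bound hits, let $\Lambda_{v,j}$ be the ratio of Lemma 2 for group $j$ of stage $v$, computed on $n_{v+200}>m$ examples. For every $D$, Lemma 2(b) gives
$$\mathbf P[\Lambda_{v,J_v}>\sqrt{n_v}]\le1200\kappa.$$
Let $\mathbf E_0$ denote expectation under the prior modified so that all bits of stage $v$ are ordinary. The prior probability of a hit at stage $v$ with $\Lambda_{v,J_v}\le\sqrt{n_v}$ is
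$$\frac1{n_v^2}\sum_j\mathbf E_0\big[\Lambda_{v,j}\mathbf 1\{\Lambda_{v,j}\le\sqrt{n_v}\}\,\mathbf 1\{\text{group }j\text{ of stage }v\text{ is chosen}\}\big]\le n_v^{-3/2}\le(m/2)^{-3/2}.$$
This is summable in $m$. For almost every $D$, the probability of a hit is therefore at most $201\cdot1200\kappa+o(1)$, which is eventually below $1/400$.

The three cases give $2\,\mathbf E[R(g_m)]\ge b_{s+1}-\eta_s/200-U_m$. Subtracting (5), we obtain
$$2\Delta_m\ge\Big(\frac1{20}-\frac1{100}-\frac1{200}\Big)\eta_s-o(1/m).$$
Hence $\Delta_m\ge\epsilon_m/100$ for all large $m$. ◇

## 4 Tuning in Least Squares Regression

### 4.1 Definitions

The cost in Theorem 2(ii) was designed for the proof. We now turn to the regression setting of [7]. Here $z=(x,y)$ with $y\in[0,1]$, the cost is $(f(x)-y)^2$, and $\mathcal F$ contains all measurable functions into $[0,1]$. A procedure may combine the candidates in any way, separately at each $x$. A distribution is *noise-free* if $y$ is a function of $x$.

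For two fixed functions, averaged exponential weights on $k$ examples has expected risk within $(2\ln2)/k$ of the better one. This is the usual online-to-batch consequence of [11, Proposition 3.1], since the cost is $1/2$-exp-concave.

### 4.2 Study of the regret

**Theorem 4** *(i) For any two algorithms and any $M\ge4$, there is a procedure such that, for every $D$,*
$$\frac1M\sum_{m=M}^{2M-1}\Delta_m\le\frac4{\sqrt M}.$$

*(ii) For every $\delta>0$, there are two algorithms and a prior $\Pi$ over noise-free distributions such that every procedure satisfies $\mathbf E_\Pi[\Delta_m]\ge m^{-1/2-\delta}$ for all $m\ge m_0(\delta)$.*

*In particular, for every procedure and every $M\ge m_0(\delta)$, a single $D$ makes the average regret over $[M,2M)$ at least $(2M)^{-1/2-\delta}$.*

**Proof of (i)** Train on $m-k$ examples and combine on the last $k=\lceil\sqrt M\rceil$. With $\bar\rho(m)=\min_j\mathbf E[R(f_{m,j})]$, we get $\Delta_m\le\bar\rho(m-k)-\bar\rho(m)+(2\ln2)/k$. The differences telescope to at most $k$. ◇

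**Proof of (ii)** We arrange for nearly $\sqrt M$ secrets to become determined by the labels, one after another, between sizes $M$ and $2M$. Just before a secret is determined, one bit of advice about it helps to predict the next label. The secrets all draw on the same labels, through trees of threshold gates as in [4, 22]. The essential point is that a gate can be reused: once its output has been revealed, raising its threshold by one gives a fresh output.

*The trees.* Fix an integer $r\ge1$ with $3/(2r+2)<\delta$. For each $M=2^i$ with $i\ge i_0$, let $B$ be the largest power of two not exceeding $M^{1/(2r+2)}$, and put
$$K=B^2i^2,\qquad T=8K/B.$$
Let $\mathbb F$ be a field of characteristic two with $q\in(K,2K]$ elements, and fix distinct nonzero $\omega_1,\dots,\omega_K\in\mathbb F$.

For $1\le h\le r$, divide $[M,2M)$ into $B^h$ equal intervals, called *$h$-periods*. Each 1-period has its own complete $K$-ary tree of height $r$. Every leaf $v$ carries a value $\theta_v\in\mathbb F$, and an input points to that leaf with probability $1/M$. The total mass used for this $M$ is
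$$BK^r/M\le i^{2r}2^{-i/(2r+2)}.$$
These masses sum to less than 1 when $i_0$ is large. The remaining inputs have label 0.

*The linear forms.* Fix $m\in[M,2M)$ and consider the tree of its 1-period. Each node $v$ has a linear form $\psi_v^m$ in $\theta$. For a leaf, $\psi_v^m=\theta_v$. For a node of height $h\ge1$ with children $v_1,\dots,v_K$, put
$$\varphi^m_{v,t}=\sum_{k=1}^K\omega_k^t\,\psi^m_{v_k}\quad(t\ge0),\qquad\psi^m_v=\varphi^m_{v,t_v(m)}.$$
The threshold is $t_v(m)=e_h(m)+a_h(m)+o_v(m)$, where:

- $a_h(m)\in\{0,\dots,B-1\}$ is the position of the $(h+1)$-period of $m$ within its $h$-period, and $a_r=0$;
- the offset $o_v(m)$ is uniform on $\{0,\dots,T-1\}$, drawn independently for each node and each $h$-period;
- $e_h(m)$ is a centering constant, defined next.

Let $m_h$ be the first element of the $h$-period of $m$. For $n\in\{m,m+1\}$, put $p_0(m,n)=(1-1/M)^n$ and, recursively,
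$$e_h(m)=\lfloor Kp_{h-1}(m_h,m_h)\rfloor-\frac T2,\qquad p_h(m,n)=\frac{Kp_{h-1}(m,n)-e_h(m)-a_h(m)}{T}.\tag{6}$$
Within an $h$-period, $p_{h-1}(m,n)$ equals $(B/8)^{h-1}(1-1/M)^n$ plus a constant. So $Kp_{h-1}$ decreases there by at most $K/B=T/8$. Since $a_h<B\le T/8$, we have $p_h\in[1/4,3/4]$ for $h\ge1$. Also $p_0\ge1/8$, so all thresholds are nonnegative when $i_0$ is large.

The *message* $\mu_m$ lists the values of $\varphi^m_{v,t}$ for all internal nodes $v$ and all $0\le t<t_v(m)$. Let $V_{m,n}$ be the span of these forms and of the $\theta_v$ at the leaves of this tree seen in the first $n$ examples. Write $\psi^m$ for the form of the root.

**Lemma 3** *(a) If $m'<m$ lie in the same 1-period, then $\mu_m$ and the offsets determine $\mu_{m'}$.*

*(b) Over the offsets and the examples,*
$$\mathbf P\big[\psi^m\notin V_{m,m}\ \text{and}\ \psi^m\in V_{m,m+1}\big]\ge\frac{(B/8)^r}{10M}.$$

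**Proof:** (a) Let $h$ be the largest level at which $m'$ and $m$ share a period. At heights up to $h$, the forms $\varphi_{v,t}$ are unchanged and the thresholds have not decreased. If $h<r$, the thresholds at height $h$ have strictly increased, so $\mu_m$ contains $\psi_v^{m'}$ for every $v$ of that height. All higher forms of time $m'$ are combinations of these.

(b) Fix $n\in\{m,m+1\}$. Let $I_v=1$ if $\psi_v^m$ is outside the span of the messages and observed leaves in the subtree of $v$, and let $I_v=0$ otherwise.

Put $X=\sum_kI_{v_k}$. Modulo what is known in the children's subtrees, the $X$ unknown forms $\psi^m_{v_k}$ are linearly independent, since they involve disjoint leaves. In this basis, $\varphi^m_{v,t}$ is row $t$ of a Vandermonde matrix with $X$ columns. It lies in the span of rows $0,\dots,t-1$ exactly when $t\ge X$. Hence
$$I_v=\mathbf 1\{X>t_v(m)\}.$$
Averaging over $o_v$, we see that $\mathbf P[I_v=1]$ is the expectation of $(X-e_h-a_h)/T$ clipped to $[0,1]$.

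The indicators of unobserved leaves are negatively associated [14]. Given the offsets, the $I_{v_k}$ are increasing functions of disjoint sets of these indicators, and the offsets in different subtrees are independent. So $\mathbf E[e^{\lambda X}]\le\prod_k\mathbf E[e^{\lambda I_{v_k}}]$ for all real $\lambda$. Hoeffding's bound then gives
$$\mathbf P[|X-\mathbf EX|>T/8]\le2e^{-2i^2}.$$

Let $\zeta_h=|\mathbf P[I_v=1]-p_h(m,n)|$ for $v$ of height $h$, so that $\zeta_0=0$. If $K\zeta_{h-1}\le T/8$, clipping occurs only on the deviation event above, and it changes the value by at most $K/T=B/8$. Therefore
$$\zeta_h\le(B/8)(\zeta_{h-1}+2e^{-2i^2}).$$
By induction, $\zeta_h\le2hB^he^{-2i^2}$ when $i_0$ is large. This is smaller than any fixed negative power of $M$.

The probability in (b) is thus at least
$$p_r(m,m)-p_r(m,m+1)-4rB^re^{-2i^2}.$$
By (6), the difference of the first two terms is $(B/8)^r(1-1/M)^m/M\ge(B/8)^r/(8M)$. ◇

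*The prior.* Choose all $\theta_v$ independently and uniformly, and choose the offsets as above. For each $m\ge2^{i_0}$, encode $\mu_m$ in a large enough finite field, with more than $(m+1)^2$ elements. Choose a polynomial $Q_m$ of degree at most $m$, with constant term $\mu_m$ and independent uniform other coefficients. These choices determine $D$.

Besides its leaf $v$, an input $x$ contains:

- the table of all offsets;
- a uniform multiplier $\gamma\in\mathbb F\setminus\{0\}$;
- for every $m$, a pair $(u_m,Q_m(u_m))$, with $u_m$ independent, uniform and nonzero.

Fix a basis of $\mathbb F$ over $\mathbb F_2$. The label $y\in[0,1)$ is the number whose binary digits are the coordinates of $\gamma\theta_v$. Thus each example reveals $\theta_v$. Let $\chi$ denote the first coordinate, and define the advice bit $J_m=\chi(\psi^m(\theta))$. It depends only on $D$.

*The algorithms.* For $j\in\{0,1\}$, let
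$$f_{m,j}(x)=\mathbf E[y\mid S_m,x,J_m=j],$$
where $D\sim\Pi$ and $(x,y)$ is a fresh example. For $m<2^{i_0}$ use constant algorithms. Averaged over $\Pi$, no procedure has smaller risk than $\mathbf E[y\mid S_m,x]$, and the better candidate is at least as good as candidate $J_m$. Hence
$$\mathbf E_\Pi[\Delta_m]\ge\mathbf E\Big[\big(\mathbf E[y\mid S_m,x,J_m]-\mathbf E[y\mid S_m,x]\big)^2\Big].\tag{7}$$

With probability at least $1/2$, the $m+1$ values of $u_m$ in $S_m$ and $x$ are distinct, and they then reveal $\mu_m$. For $m'>m$, the values of $Q_{m'}$ at $m+1$ nonzero points carry no information about $\mu_{m'}$. Earlier messages either concern other trees or are covered by Lemma 3(a). On this event, the posterior of $\theta$ on the current tree is therefore uniform, subject only to the values of the forms in $V_{m,m}$.

Suppose that the event of Lemma 3(b) also holds, with $x$ as input number $m+1$ and $v$ as its leaf. Then $\theta_v$ is conditionally uniform, and $\psi^m-\alpha\theta_v\in V_{m,m}$ for some $\alpha\ne0$. With probability $1/(q-1)$, the multiplier in $x$ equals $\alpha$. In that case $J_m$ reveals exactly the first binary digit of $y$, which moves its conditional mean by $1/4$.

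The points $u_m$, the multiplier, and the leaves and offsets are independent. So (7) gives
$$\mathbf E_\Pi[\Delta_m]\ge\frac1{16}\cdot\frac12\cdot\frac1q\cdot\frac{(B/8)^r}{10M}\ge\frac{c_r}{i^2}\,M^{-\frac12-\frac3{2r+2}}$$
for some $c_r>0$. This exceeds $m^{-1/2-\delta}$ for large $m$. ◇

### 4.3 Discussion

Theorem 2 delimits the proposal of [7]. Suppose that $\beta_m=m^{-b}$ with $0\le b<1/2$. The worst persistent regret is then $m^{-\max(b,1/3)}$, up to logarithms. For $b>1/3$, minimizing the stability bound is optimal. For $b<1/3$, the class of regular sequences that can be forced is the same as for arbitrary algorithms. With the bound $\beta_m=O(1/(\lambda m))$ of [7], this boundary corresponds to $\lambda\approx m^{-2/3}$. The lower bound concerns what follows from stability alone, and a particular family may be easier to tune.

The proof also gives the cost of tuning under a power law. For $0<\alpha<1/2$, apply the construction of Section 3 to
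$$\epsilon_m=(\ln m)^{1/3}\,m^{-(1+\alpha)/3}.$$
The best candidate then has expected risk $1/8+\Theta(m^{-\alpha})$, and every procedure eventually loses a multiple of $\epsilon_m$ at every size. Conversely, for any polynomial family with such a curve, sum (3) in expectation over $[M,2M)$ with $k\asymp\ln M/\epsilon_M^2$. The average regret is $O(\epsilon_M)$, so this order is exact.

In Theorem 4, one of two fixed functions could be matched at rate $1/m$. The loss of a square root is caused entirely by the candidates being trained on the same data.

## 5 Conclusion and future work

The cost of tuning is not confined to exceptional sample sizes. For bounded costs and polynomially many candidates, validation and stability each give one restriction on the regret, and these two restrictions describe all the regular sequences that can be forced. For least squares, the average regret has exponent $1/2$, even with two algorithms and no noise.

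Our hard problems are artificial and the lower bounds are asymptotic. Theorem 4(ii) is weaker than Theorem 2(ii) in two respects: it loses a factor $m^\delta$, and its bound at every size holds on average over the prior. We do not know the exponent for binary classification when arbitrary votes among classifiers are allowed. Finding natural families that can be tuned faster than their stability suggests is another question for future work.

## References

[1] A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30, 1998.

[2] P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, 46, 2018.

[3] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 2021.

[4] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *CRYPTO*, 1988.

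[5] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63, 2015.

[6] A. Blum, A. Kalai, and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. In *COLT*, 1999.

[7] O. Bousquet and A. Elisseeff. Algorithmic stability and generalization performance. In *Advances in Neural Information Processing Systems 13*, 2001.

[8] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *STOC*, 2021.

[9] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

[10] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. on Information Theory*, 50, 2004.

[11] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

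[12] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

[13] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32, 2004.

[14] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures and Algorithms*, 13, 1998.

[15] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

[16] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. In *ICLR*, 2024.

[17] Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

[18] I. Nachum, R. Urbanke, and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

[19] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

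[20] A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

[21] A. B. Tsybakov. Optimal rates of aggregation. In *COLT*, 2003.

[22] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.
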